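# Approximately Compressing Probabilistic Argument Graphs under Complete Semantics: A Threshold at Probability One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Xu and Huang reduced the probability $p(E^\sigma)$ that a set $E$ is a complete or preferred extension of a probabilistic argument graph to a sum over subsets of the $k$ *remaining arguments*, those neither in $E$ nor adjacent to it. The reduced instance may have $k^2$ attacks. We study how much further it can be compressed when a relative error is allowed.

First, we give a deterministic polynomial-time algorithm that deletes attacks and preserves the probability under complete and grounded semantics up to any fixed relative error. Among the remaining arguments it keeps $O(k^{3/2}\log^{3/2}k)$ attacks if their probabilities are at least $1/2$, and $O(k\log k)$ attacks if their probabilities are at least a constant above $1/2$.

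Second, we prove lower bounds with the same exponents. Let all remaining arguments have a fixed rational probability $q\in(0,1)$. Under complete semantics, the optimal exponent of $k$ is $2$ for $q<1/2$, is $3/2$ for $q=1/2$, and is $1$ for $q>1/2$. For deletion of attacks with a small fixed error, this holds unconditionally. For deterministic polynomial-time compression into an arbitrary string and a scaling factor, it holds unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. In the latter model and under the same assumption, the exponent for preferred semantics is $2$ for every $q$.

## 1. Introduction

An argument graph [1] records which arguments attack which, and a semantics selects the sets of arguments, called extensions, that can be accepted together. In a probabilistic argument graph (PrAG) [2, 3], each argument appears independently with a given probability. The probability $p(E^\sigma)$ that $E$ is an extension of the resulting subgraph can be computed in polynomial time under admissible and stable semantics. Under complete, grounded and preferred semantics, computing it is $\mathrm{FP}^{\#\mathrm P}$-complete [4].

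Liao, Xu and Huang [5] located this difficulty. Under complete and preferred semantics, $p(E^\sigma)$ is an explicit product times a quantity that depends only on the $k$ remaining arguments. They deduced fixed-parameter tractability in $k$ and viewed their method as a form of kernelization. Their kernel retains every attack between remaining arguments, so it may take $k^2$ bits to write down.

**Intuitive question.** How many of these attacks matter?

It is tempting to say that an argument with many attackers needs only a few of them, because one of those few will almost surely appear. This controls the additive error. But $p(E^\sigma)$ can be exponentially small, and an argument that appears in half of all subgraphs may be rare among the subgraphs that have the extension $E$. For relative error, there are two problems to solve.

**Research problem 1.** Which attacks can be deleted in polynomial time with a small relative change in $p(E^\sigma)$?

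**Research problem 2.** Can another polynomial-time encoding of the remaining arguments be substantially shorter?

Suppose that every remaining argument has the same fixed rational probability $q$. The answers are governed by the following exponent $\gamma=\gamma(\sigma,q)$.

| | $0<q<1/2$ | $q=1/2$ | $1/2<q<1$ |
|---|:-:|:-:|:-:|
| complete | $2$ | $3/2$ | $1$ |
| preferred | $2$ | $2$ | $2$ |

*Table 1: The exponent $\gamma(\sigma,q)$.*

For every fixed relative error, $O(k^\gamma\log^3k)$ bits suffice. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no compression in the sense of Definition 2 achieves $O(k^{\gamma-\delta})$ bits for any $\delta>0$, even with an error factor of $2^{k^\eta}$ for a small $\eta>0$. The kernel of [5] can therefore be improved polynomially in two cells of Table 1, and under this assumption in no other.

Section 2 fixes the definitions. Sections 3 and 4 address the first problem with an estimate on complete subgraphs and the deletion algorithm that follows from it. Section 5 shows unconditionally that deletion cannot do much better. Section 6 addresses the second problem. Section 7 discusses related work, and Section 8 concludes.

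## 2. Preliminaries

### 2.1. Classical and probabilistic abstract argumentation

An *argument graph* is a finite digraph $G=(A,R)$, possibly with self-attacks. We write $G_{\downarrow B}$ for the subgraph induced by $B$ and $\alpha^-$ for the set of attackers of $\alpha$. The sets $E^-$ and $E^+$ consist of the arguments that attack, and that are attacked by, some member of $E$.

A set is *conflict-free* if there is no attack within it. It *defends* $\alpha$ if it attacks every attacker of $\alpha$. A conflict-free set that defends all its members is *admissible*. An admissible set is *complete* ($co$) if it contains every argument it defends, and *preferred* ($pr$) if it is a maximal admissible set. The least complete set is *grounded* ($gr$).

A PrAG is a triple $G^p=(A,R,p)$ with $p:A\to[0,1]$. Form $A'$ by including each $\alpha$ independently with probability $p(\alpha)$. Then $p(E^\sigma)$ is the probability that $E$ is a $\sigma$-extension of $G_{\downarrow A'}$. Rational inputs and outputs are written as fractions of binary integers.

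### 2.2. Remaining arguments

Let $E$ be conflict-free. The set of *remaining arguments* is $I=A\setminus(E\cup E^+\cup E^-)$, and $k=|I|$.

**Definition 1.** Let $H$ be an argument graph on a set $I$ with probabilities $p$. A set $B\subseteq I$ is *source-free*, or *$co$-good*, if each of its members has an attacker in $B$. It is *$pr$-good* if $H_{\downarrow B}$ has no nonempty admissible set. Put
$$w(B)=\prod_{\alpha\in B}p(\alpha)\prod_{\alpha\in I\setminus B}(1-p(\alpha)),\qquad P_\sigma(H)=\sum_{B\ \sigma\text{-good}}w(B).$$

The empty set is good in both senses. Every $pr$-good set is source-free, since an unattacked argument forms an admissible set. The quantity $P_\sigma$ is multiplicative over disjoint unions.

**Proposition 1** ([5, Propositions 8–10]). *Let $P_E=\prod_{\alpha\in E}p(\alpha)\prod_{\beta\in E^-\setminus E^+}(1-p(\beta))$. For $\sigma\in\{co,pr\}$,*
$$p(E^\sigma)=P_E\cdot P_\sigma(G_{\downarrow I}).$$
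*Moreover, $p(E^{gr})=p(E^{co})\cdot P_{GR}$, where $P_{GR}$ depends only on the restriction of the PrAG to $E\cup(E^+\cap E^-)$.*

### 2.3. Compression

Throughout, $q\in(0,1)$ is a fixed rational, $\bar q=1-q$ and $\lambda=q/\bar q$. Implied constants may depend on $q$. An instance $(G^p,E)$ is *$q$-uniform* if $p(\alpha)=q$ for all $\alpha\in I$.

The next definition keeps the form of Proposition 1, an easy factor times a function of a small object, but allows any such object.

**Definition 2.** A *$\rho(k)$-approximate compression of size $s(k)$* for $(\sigma,q)$ consists of a deterministic polynomial-time algorithm and an arbitrary function $f$ from strings to nonnegative reals. On a $q$-uniform instance, the algorithm outputs a rational $\xi\ge0$ and a string $z$ of at most $s(k)$ bits such that
$$p(E^\sigma)/\rho(k)\le \xi\cdot f(z)\le\rho(k)\cdot p(E^\sigma).$$

The length of $\xi$ is not counted, and $f$ need not be computable. For $\sigma\in\{co,pr\}$, Proposition 1 gives an exact compression of size $k^2$: take $\xi=P_E$ and let $z$ be the adjacency matrix of $G_{\downarrow I}$.

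## 3. Complete subgraphs that avoid a set of attackers

In this section all sets are subsets of $I$, and $p(\alpha)\ge q\ge1/2$ for all $\alpha\in I$. Thus $\lambda\ge1$. The only property of the weights that we use is
$$w(B\cup X)\ge\lambda^{|X|}\,w(B)\qquad\text{whenever }B\cap X=\emptyset. \tag{1}$$

Let $Z_D$ be the total weight of the source-free sets $B$ disjoint from $D$. Let $Z_D[\,\cdot\,]$ be the weight of those that also satisfy the condition in brackets. In particular, $Z_\emptyset=P_{co}(G_{\downarrow I})$.

We want to show that $Z_C$ is a small part of $Z_\emptyset$ when $C$ is large. This requires first removing the members of $C$ that cannot appear without another member.

**Definition 3.** A set $C$ is *irredundant* if for each $c\in C$ some source-free set $B$ satisfies $B\cap C=\{c\}$.

Every subset of an irredundant set is irredundant.

**Proposition 2.** *Given $C_0\subseteq I$, one can find in polynomial time an irredundant $C\subseteq C_0$ that meets every source-free set meeting $C_0$.*

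*Proof.* Source-free sets are closed under union. The largest source-free subset of a given set is found by repeatedly removing arguments that have no attacker in what is left.

Start with $C=C_0$. While some $c\in C$ lies outside the largest source-free subset of $I\setminus(C\setminus\{c\})$, remove $c$ from $C$. Each source-free set containing such a $c$ contains another member of $C$, so the removal does not change which source-free sets meet $C$. At termination, $C$ is irredundant. ∎

Let $C$ be irredundant and $c\in C$. Choose a source-free set that meets $C$ only in $c$. Walk backwards along attacks inside this set, starting from $c$ and stopping just before the first repetition. This gives distinct arguments $c=u_0,u_1,\dots,u_{h-1}$ such that:

- $u_{i+1}$ attacks $u_i$ for $0\le i<h-1$;
- some member of the sequence attacks $u_{h-1}$;
- only $u_0$ belongs to $C$.

Fix one such sequence for each $c$ and call it the *trace* of $c$.

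For a source-free $B$ with $c\notin B$, let $j(B)$ be the least $j$ with $u_j\in B$, or $h$ if there is none. Then $B\cup\{u_0,\dots,u_{j(B)-1}\}$ is source-free, and $c$ is the only member of $C$ that has been added. For each fixed value of $j(B)$, this map is injective. By (1), for every $D\subseteq C\setminus\{c\}$,
$$Z_{D\cup\{c\}}\le\Big(\sum_{j=1}^{h}\lambda^{-j}\Big)\,Z_D[c\in B]. \tag{2}$$

Above one half, the sum in (2) is bounded independently of the length of the trace.

**Proposition 3.** *If $q>1/2$ and $C$ is irredundant, then $Z_C\le\lambda^{-|C|}Z_\emptyset$.*

*Proof.* The sum in (2) is at most $1/(\lambda-1)$, and $Z_D[c\in B]=Z_D-Z_{D\cup\{c\}}$. Hence $Z_{D\cup\{c\}}\le Z_D/\lambda$. Add the members of $C$ to $D$ one at a time. ∎

At $q=1/2$, inequality (2) guarantees only that $c$ appears in a $1/(k+1)$ fraction of the weight. To gain more, we use the fact that many long traces must overlap.

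**Proposition 4.** *Let $q\ge1/2$, $k\ge1$ and $m=\lceil\log_2k\rceil+2$. If $C$ is irredundant, then*
$$Z_C\le\exp\Big(-\frac{|C|^2}{8m^2k}\Big)\,Z_\emptyset .$$

*Proof.* Let $D\subsetneq C$, $t=|C\setminus D|$ and $r=\lceil mk/t\rceil\le 2mk/t$. We claim that some $c\in C\setminus D$ satisfies
$$Z_D\le 2mr\cdot Z_D[c\in B]. \tag{3}$$
The claim gives $Z_{D\cup\{c\}}\le(1-t/(4m^2k))Z_D$. Applying this for $t=|C|,|C|-1,\dots,1$ proves the proposition.

If the trace of some $c\in C\setminus D$ has length $h<r$, then (2) gives $Z_D\le(h+1)Z_D[c\in B]$, and (3) follows.

Otherwise, consider the first $r$ arguments of each of the $t$ traces. Since $tr\ge mk$, some argument $v$ occurs in $m$ of these initial segments, say those of $c_1,\dots,c_m$. Each trace meets $C$ only in its first member and $m\ge2$, so $v\notin C$. Let $U$ be the union of the $m$ segments from $c_i$ to $v$, with both ends included. Then:

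- $|U|\le mr$ and $U\cap C=\{c_1,\dots,c_m\}$, so $U\cap D=\emptyset$;
- every member of $U\setminus\{v\}$ has an attacker in $U\setminus C$;
- from every member of $U$, a directed path inside $U$ leads to $\{c_1,\dots,c_m\}$.

*Sets that miss $U$.* Let $B$ be source-free and disjoint from $D\cup U$. Take $u_0,u_1,\dots$ and $j=j(B)$ with respect to the trace of $c_1$. For $Y\subseteq\{c_2,\dots,c_m\}$, put
$$B^*=B\cup\{u_0,\dots,u_{j-1}\}\cup(U\setminus C)\cup Y.$$
The set $B\cup\{u_0,\dots,u_{j-1}\}$ is source-free, and it contains $v$ because $B$ misses $U$. Every other member of $B^*$ has an attacker in $U\setminus C$. So $B^*$ is source-free. It is also disjoint from $D$, and $w(B^*)\ge w(B)$.

For fixed $j$, the map $(B,Y)\mapsto B^*$ is injective, because
$$Y=B^*\cap\{c_2,\dots,c_m\},\qquad B=B^*\setminus(U\cup\{u_0,\dots,u_{j-1}\}).$$
There are at most $k$ values of $j$. Hence $2^{m-1}Z_D[B\cap U=\emptyset]\le kZ_D$. Since $2^{m-1}\ge2k$,
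$$Z_D[B\cap U\ne\emptyset]\ge Z_D/2. \tag{4}$$

*Sets that meet $U$.* Order $U$ by nondecreasing directed distance, inside $U$, to $\{c_1,\dots,c_m\}$. For each $u\in U$, fix a shortest such path $Q_u$ starting at $u$.

Let $B$ be source-free and disjoint from $D$, and let $u$ be the first member of $B\cap U$. Then $B\cap Q_u=\{u\}$. The set $B\cup Q_u$ is source-free, is disjoint from $D$, and contains the end of $Q_u$. For fixed $u$, this map is injective and does not decrease the weight. Summing over $u$ gives
$$Z_D[B\cap U\neq\emptyset]\le mr\cdot\max_i Z_D[c_i\in B].$$
Together with (4), this proves (3). ∎

**Example 1.** A *chain* of length $L$ consists of the attacks $\alpha_1\to\alpha_2\to\dots\to\alpha_L$ and a self-attack on $\alpha_1$. Its source-free sets are its $L+1$ initial segments. Take $t$ disjoint chains of length $L$, so that $k=tL$, and let all probabilities be $1/2$. The set $C$ of their last arguments is irredundant, and
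$$Z_C/Z_\emptyset=(1+1/L)^{-t}\ge\exp(-t^2/k).$$
So the exponent in Proposition 4 is correct up to the factor $8m^2$.

## 4. An algorithm for deleting attacks

The preceding estimates hold for every irredundant set. The algorithm therefore needs no information about the distribution of the complete subgraphs.

> **Alg. 1. Deleting attacks between remaining arguments**
>
> **Input:** an argument graph $G$, a conflict-free set $E$, an integer $\Delta\ge1$.
>
> 1. For each $\alpha\in I$, apply Proposition 2 to $\alpha^-\cap I$ in the original graph $G_{\downarrow I}$, obtaining $C_\alpha$.
> 2. For each $\alpha\in I$, choose any $C'_\alpha\subseteq C_\alpha$ of size $\min\{|C_\alpha|,\Delta\}$.
> 3. Delete every attack $(\beta,\alpha)$ with $\alpha\in I$ and $\beta\in I\setminus C'_\alpha$.

**Theorem 1.** *Let $1/2\le q<1$, $0<\varepsilon<1$ and $k\ge1$. Let $\Delta$ be an integer with*
$$\Delta\ge\begin{cases}\ln(k/\varepsilon)/\ln\lambda&\text{if }q>1/2,\\[2pt] (\lceil\log_2k\rceil+2)\sqrt{8k\ln(k/\varepsilon)}&\text{if }q=1/2.\end{cases}$$
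*Alg. 1 runs in polynomial time and leaves at most $k\Delta$ attacks between remaining arguments. For every $p$ that is at least $q$ on $I$, and for $\sigma\in\{co,gr\}$, the probability $p'(E^\sigma)$ in the resulting graph satisfies*
$$(1-\varepsilon)\,p(E^\sigma)\le p'(E^\sigma)\le p(E^\sigma).$$

*Proof.* The running time follows from Proposition 2, and the number of attacks from Step 2. The deletions leave $E^+$, $E^-$, $I$, $P_E$ and $P_{GR}$ unchanged. By Proposition 1, it suffices to compare the source-free sets before and after.

Deleting attacks creates no source-free set. Suppose that $B$ is source-free before the deletions but not after them. Then $B\cap C'_\alpha=\emptyset$ for some $\alpha\in B$. Since $B$ meets $\alpha^-\cap I$, it meets $C_\alpha$. Hence $C'_\alpha\ne C_\alpha$, so $C'_\alpha$ is an irredundant set of size $\Delta$ in the original graph.

By Proposition 3 or 4, $Z_{C'_\alpha}\le(\varepsilon/k)Z_\emptyset$ for each such $\alpha$. The lost sets therefore have total weight at most $\varepsilon Z_\emptyset$. ∎

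Alg. 1 does not read $p$. A single output graph thus works for all assignments that are at least $q$ on $I$, including those in which some arguments are certain.

## 5. Graphs whose attacks cannot be deleted

In this section and the next, all constructed instances have $E=\emptyset$ and probability $q$ on every argument. For such a graph $H$, we have $p(E^\sigma)=P_\sigma(H)$ for $\sigma\in\{co,pr\}$.

### 5.1. Representing monotone formulas

**Definition 4.** A *gadget* is an argument graph $J$ with a distinguished argument, its *output*. Its *bias* under $\sigma$ is the weight of the $\sigma$-good sets containing the output, divided by $P_\sigma(J)$.

**Example 2.** Take the chain of length $L$ with output $\alpha_L$. No initial segment has a nonempty admissible set, since the member of least index would be self-attacking or undefended. Under both semantics, the bias is therefore
$$\pi_L=\frac{\lambda^L}{1+\lambda+\dots+\lambda^L}.$$
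It decreases with $L$, starting from $\pi_1=q$. It is $\Theta(\lambda^L)$ for $q<1/2$, equals $1/(L+1)$ for $q=1/2$, and stays above $1-1/\lambda$ for $q>1/2$.

**Example 3.** The *ring* of width $L$ has arguments $\alpha,\beta,\beta',\mu_1,\dots,\mu_L$ and output $\alpha$. Both $\beta$ and $\beta'$ attack themselves. The other attacks are
$$\alpha\to\beta'\to\mu_i\to\beta\to\alpha\qquad(1\le i\le L).$$
Each set $\{\alpha,\mu_i\}$ is admissible in every subgraph containing it. In a source-free subgraph, $\alpha$ can be defended only by some $\mu_i$, and $\mu_i$ only by $\alpha$. So the $pr$-good sets are exactly the source-free sets that contain no pair $\{\alpha,\mu_i\}$.

Those containing $\alpha$ have weight $q^2\bar q^{L}$, and the others have weight $\bar q(q+\bar q^{L+1})$. Under preferred semantics, the bias is thus $\Theta(\bar q^{L})$ for every $q$.

Let $\Phi$ be a multiset of clauses without negations, and give each variable $x$ a gadget $J_x$. The graph $H_\Phi$ consists of disjoint copies of these gadgets and one further argument for each clause. A clause argument is attacked by the outputs of its variables and attacks nothing.

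**Proposition 5.** *Let $\sigma\in\{co,pr\}$. Make each variable true independently, with probability equal to the bias of its gadget. Let $N$ count the false clauses of $\Phi$, with multiplicity. Then*
$$P_\sigma(H_\Phi)=K\cdot\mathbb E\big[\bar q^{\,N}\big],\qquad\text{where }K=\prod_xP_\sigma(J_x)>0.$$

*Proof.* We show that $B$ is $\sigma$-good if and only if its part in each gadget is $\sigma$-good and each clause argument in $B$ has an attacker in $B$. For $co$ this is immediate, since no gadget is attacked from outside.

For $pr$, an admissible set of a gadget part is admissible in the whole subgraph, and so is the singleton of an unattacked clause argument. Both conditions are therefore necessary. Conversely, assume both and let $S$ be admissible in the subgraph induced by $B$. Its intersection with each gadget is admissible in that gadget part, hence empty. So $S$ consists of clause arguments and attacks nothing. Since each of its members has an attacker, $S=\emptyset$.

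Now sum over the good parts of the gadgets. The argument of a true clause is unrestricted and contributes a factor $1$. The argument of a false clause must be absent and contributes a factor $\bar q$. ∎

### 5.2. An unconditional lower bound

**Theorem 2.** *For each $q$ there is $\varepsilon_0>0$ with the following property. For all large $k$ and all $\varepsilon\in[2^{-k},\varepsilon_0]$, there is a $q$-uniform instance with at most $k$ remaining arguments in which every deletion of attacks that retains a $1-\varepsilon$ fraction of $p(E^{co})$ leaves*

- *$\Omega(k\log(1/\varepsilon))$ attacks if $q>1/2$;*
- *$\Omega\big(k^{3/2}\sqrt{\log(1/\varepsilon)}\big)$ attacks if $q=1/2$;*
- *$\Omega(k^2/\log k)$ attacks if $q<1/2$.*

*Proof.* Put $\Lambda=(\bar q/2)\ln(1/\varepsilon)$, which is as large as we wish if $\varepsilon_0$ is small. We choose $t$ and $L$ with
$$tL\le k/4\qquad\text{and}\qquad 1\le t\pi_L\le\Lambda .$$
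Note that $\Lambda\le k/4$ when $q\ge1/2$.

- For $q>1/2$, take $L=1$ and $t=\lfloor\Lambda\rfloor$.
- For $q=1/2$, take $L=\lceil\sqrt{k/\Lambda}\,\rceil$ and $t=\lfloor\sqrt{k\Lambda}/8\rfloor$. Then $\Lambda/48\le t\pi_L\le\Lambda/8$.
- For $q<1/2$, take $t=\lfloor c_0k/\log k\rfloor$ for a small constant $c_0>0$, and the largest $L$ with $t\pi_L\ge1$. Then $L=O(\log k)$ and $t\pi_L=O(1)$.

Take $2t$ variables, each with a chain of length $L$, and let $\Phi$ consist of $\lfloor k/2\rfloor$ copies of their disjunction. By Proposition 5, $P_{co}(H_\Phi)\le K$.

Suppose that a clause argument $\alpha$ keeps at most $t$ attackers. Let $C$ be a set of $t$ outputs that includes them. Every source-free set that contains $\alpha$, misses $C$ and contains one of the other outputs is lost. These sets have total weight $Kqx(1-x)$, where $x=(1-\pi_L)^t$.

Since $\pi_L\le q$, we have $1-\pi_L\ge\exp(-\pi_L/\bar q)$. It follows that $\sqrt\varepsilon\le x\le1/e$. For small $\varepsilon_0$, the loss is at least $Kq\sqrt\varepsilon/2>\varepsilon K$, and no source-free set is gained. Hence each of the $\lfloor k/2\rfloor$ clause arguments must keep more than $t$ attackers. ∎

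For $2^{-k}\le\varepsilon\le1/k$, the bound of Theorem 1 is therefore optimal up to a constant factor when $q>1/2$, and up to a factor $O(\log k)$ when $q=1/2$.

## 6. Computational limits of compression

The graphs in Theorem 2 have short descriptions, so they say nothing about other encodings. We now build a graph that stores a table of nearly $k^\gamma$ bits and whose probability reveals one entry. The position of that entry is given by the answers to several satisfiability questions. A short compression must confuse two tables, and such a pair rules out one possible list of answers.

### 6.1. Reading a table at a hidden position

Fix $\sigma\in\{co,pr\}$, the exponent $\gamma=\gamma(\sigma,q)$ of Table 1, and an even integer $d\ge14$. Put $d'=(\gamma-1)d$ and $\kappa=d+d'=\gamma d$. Implied constants may now also depend on $d$.

Let $n$ be a power of two and $\ell=\kappa\log_2n$. We read a vector $b\in\{0,1\}^\ell$ as $\kappa$ digits $b[1],\dots,b[\kappa]$ in base $n$. The first $d$ digits name one of $n^d$ *rows*, and the others name one of $M=n^{d'}$ *columns*. A *table* is a function $T:\{0,1\}^\ell\to\{0,1\}$, and we also write its entries as $T(i,j)$.

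Use an encoding in which every $n$-bit string denotes a 3-CNF formula with at most $n$ variables and clauses, and in which formulas can be padded to any greater length. For $n$-bit formulas $\varphi_1,\dots,\varphi_\ell$, let $\chi\in\{0,1\}^\ell$ have $\chi_t=1$ exactly when $\varphi_t$ is satisfiable.

**Proposition 6.** *For all large $n$, given $\varphi_1,\dots,\varphi_\ell$ and a table $T$, one can construct in time polynomial in $n$ a graph $H_T$ with at most $n^{d+9}$ arguments such that*
$$P_\sigma(H_T)\ge K'\ \text{ if }T(\chi)=1,\qquad P_\sigma(H_T)\le K'/4\ \text{ if }T(\chi)=0,$$
*where $K'>0$ does not depend on $T$.*

*Proof.* We construct a monotone formula $\Phi$ and apply Proposition 5. All estimates are uniform in the formulas and the table.

*Step 1: an address formula.* Construct a CNF formula $\Psi$ with at most three literals per clause. Its variable set $V$ includes $b_1,\dots,b_\ell$ and variables $y_{a,v}$ for $1\le a\le\kappa$ and $0\le v<n$. We require that:

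- a vector $b$ extends to a model of $\Psi$ if and only if $b\le\chi$ coordinatewise;
- in every model, $y_{a,v}$ is true if and only if $b[a]\ne v$.

To obtain $\Psi$, give the formulas $\varphi_t$ disjoint variables. Take a circuit that tests every implication $b_t\to\varphi_t$ and computes every $y_{a,v}$. Encode it gate by gate and require the tests to succeed. The circuit has size $O(n\log n)$, so for large $n$ the formula $\Psi$ has at most $n^2$ variables and at most $n^2$ clauses.

*Step 2: making the address likely to be $\chi$.* Put $r=n^3$. For each literal $l$ over $V$, create a *block* $X_l$ of new variables. Each has a chain of length $1$ as its gadget, and hence bias $q$. The blocks of $\neg b_1,\dots,\neg b_\ell$ have size $(\ell+2)r$, and all other blocks have size $(\ell+1)r$. Let $F$ be the random set of literals whose blocks are entirely true.

For each clause of $\Psi$, and for each clause $u\vee\neg u$ with $u\in V$, form all monotone clauses obtained by choosing one variable from the block of each literal. Call the resulting formula $\Phi_0$. By distributivity, $\Phi_0$ holds exactly when $F$ meets every clause of $\Psi$ and every pair $\{u,\neg u\}$.

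Let $\mathcal G$ be the event that $F$ is the set of true literals of a model of $\Psi$ with $b=\chi$. For such a set, the total size of its blocks is
$$s_0=|V|(\ell+1)r+r\cdot|\{t:\chi_t=0\}|\le n^6 .$$
At least one such model exists, so $\Pr[\mathcal G]\ge q^{s_0}(1-|V|q^r)\ge q^{s_0}/2$.

Consider any other value of $F$ for which $\Phi_0$ holds. Either it is a model with $b\le\chi$ and $b\neq\chi$, or it has more than $|V|$ literals. In both cases its blocks have total size at least $s_0+r$. There are at most $4^{|V|}$ values of $F$. Therefore
$$\Pr[\Phi_0\wedge\neg\mathcal G]\le4^{n^2}q^{s_0+r}\le2^{-\Omega(n^3)}\Pr[\mathcal G]. \tag{5}$$

*Step 3: the column variables.* For each column $j$, create a variable $c_j$. All of them receive the same gadget, chosen as follows.

- If $\gamma=1$, then $M=1$. Use the chain of length $1$.
- If $\gamma=3/2$, then $M=n^{d/2}$. Use the chain of length $8M$.
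- If $\gamma=2$, then $M=n^d$. Use the smallest chain (for $co$) or ring (for $pr$) with bias at most $1/(8M)$.

By Examples 2 and 3, these gadgets have $O(n^d\log n)$ arguments in total, and their bias $\pi$ satisfies
$$(M-1)\pi\le1/8\qquad\text{and}\qquad\pi=\Omega(n^{-d}). \tag{6}$$

*Step 4: the table.* Put $g=(\log_2n)^2$. In the block of each positive literal $y_{a,v}$, fix a subset $Y_{a,v}$ of size $g$. For each column $j=(j_1,\dots,j_{d'})$, form all clauses
$$c_j\vee x_1\vee\dots\vee x_{d'}\qquad\text{with }x_a\in Y_{d+a,\,j_a}.$$
When $d'=0$, this is the single clause $c_j$. For each row $i=(i_1,\dots,i_d)$, form all clauses
$$\Big(\bigvee_{j:\,T(i,j)=1}c_j\Big)\vee x_1\vee\dots\vee x_d\qquad\text{with }x_a\in Y_{a,\,i_a}.$$

Let $\Phi$ consist of $n^7$ copies of each row clause, each column clause and each clause of $\Phi_0$. Put $H_T=H_\Phi$. Blocks have size at most $n^4$, so the number of arguments is
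$$O\big(n^{21}+n^{d+7}g^d+n^d\log n\big),$$
which is at most $n^{d+9}$ for large $n$. By Proposition 5,
$$\Pr[\Phi]\le P_\sigma(H_T)/K\le\Pr[\Phi]+\bar q^{\,n^7}, \tag{7}$$
where $K$ does not depend on $T$.

*Step 5: the estimate.* Let $\mathcal G'$ be the event that $\mathcal G$ holds and that each of the $\kappa$ sets $Y_{a,\chi[a]}$ contains a false variable. Given any value of $F$ allowed by $\mathcal G$, the block containing $Y_{a,\chi[a]}$ is conditioned only on not being entirely true. So $Y_{a,\chi[a]}$ is entirely true with conditional probability at most $q^g$. Hence
$$\Pr[\mathcal G\setminus\mathcal G']\le\kappa q^g\Pr[\mathcal G]=n^{-\omega(1)}\Pr[\mathcal G].$$
Combine this with (5), (6) and $\Pr[\mathcal G]\ge q^{n^6}/2$. For large $n$ we obtain
$$\Pr[\Phi\wedge\neg\mathcal G']+\bar q^{\,n^7}\le\tfrac18\,\pi\Pr[\mathcal G']. \tag{8}$$

Write $\chi=(i^*,j^*)$ and suppose that $\mathcal G'$ holds. Then $\Phi_0$ holds. So do the clauses of every row other than $i^*$ and every column other than $j^*$, because each of them contains a variable from an entirely true block. The clauses of column $j^*$ all hold exactly when $c_{j^*}$ is true. The clauses of row $i^*$ all hold exactly when some $c_j$ with $T(i^*,j)=1$ is true.

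The column variables are independent of $\mathcal G'$. Thus $\Pr[\Phi\mid\mathcal G']=\pi$ if $T(\chi)=1$, and $\Pr[\Phi\mid\mathcal G']\le\pi\cdot(M-1)\pi\le\pi/8$ if $T(\chi)=0$. By (7) and (8), the proposition holds with $K'=K\pi\Pr[\mathcal G']$. ∎

### 6.2. Excluding one list of answers

The next proposition is a nondeterministic variant of the membership comparability theorems of Amir, Beigel and Gasarch [13] and Ogihara [14]. We prove it by a standard hybrid argument.

**Proposition 7.** *Let $\kappa$ be a fixed positive integer and $\ell=\kappa\log_2n$. Suppose that there is an NP predicate "$b$ is excluded for $\varphi_1,\dots,\varphi_\ell$" with the following property. For all large powers of two $n$ and all tuples of $n$-bit formulas, some $b\in\{0,1\}^\ell$ is excluded, but $\chi$ is not. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* View an input of the predicate as a sequence of $\ell$ pairs, each consisting of a formula and a bit. Call a sequence of pairs *correct* if each bit is $1$ exactly when its formula is satisfiable.

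A *tail* is a distribution on sequences of independent pairs. At each position, the formula is uniform on some nonempty set of $n$-bit formulas, and the bit is fair and independent of it. For a sequence $u$ of length $i$ and a tail $\tau$ of length $\ell-i$, let $Q_\tau(u)$ be the probability that $u$ followed by a sample of $\tau$ is excluded. Put
$$v_i=\min_\tau\ \max_{u\text{ correct},\ |u|=i}Q_\tau(u).$$
Then $v_\ell=0$ and $v_0\ge2^{-\ell}$. So $v_{i-1}\ge v_i+\theta$ for some $i\geq 1$, where $\theta=2^{-\ell}/\ell$ is inverse polynomial in $n$. Fix this $i$ and a tail $\tau$ attaining $v_i$.

Let $S$ be a nonempty set of unsatisfiable $n$-bit formulas. Prepend to $\tau$ a uniform formula from $S$ with a fair bit. By the definition of $v_{i-1}$, some correct $u$ of length $i-1$ satisfies
$$\mathbb E_{\varphi\in S,\ \beta\in\{0,1\}}\ Q_\tau(u,(\varphi,\beta))\ge v_i+\theta .$$
At least a $\theta/2$ fraction of these pairs have value at least $v_i+\theta/2$. All of them have $\beta=1$, because a correct sequence has value at most $v_i$.

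Start with $S$ equal to the set of all unsatisfiable $n$-bit formulas. Remove the formulas occurring in these pairs, and repeat. After $O(n/\theta)$ rounds, $S$ is empty. We obtain a polynomially long list $\mathcal U$ of correct sequences such that:

- if $\varphi$ is unsatisfiable, then $Q_\tau(u,(\varphi,1))\ge v_i+\theta/2$ for some $u\in\mathcal U$;
- if $\varphi$ is satisfiable, then $Q_\tau(u,(\varphi,1))\le v_i$ for all $u\in\mathcal U$.

By Hoeffding's inequality and a union bound, some list of $W=O(n/\theta^2)$ samples of $\tau$ estimates all these $2^n|\mathcal U|$ probabilities with error less than $\theta/4$. Take as advice $\mathcal U$, these samples, and the integer $\lceil(v_i+\theta/4)W\rceil$.

To certify that $\varphi$ is unsatisfiable, guess $u\in\mathcal U$ together with certificates that at least this many samples complete $(u,(\varphi,1))$ to an excluded sequence. Such a guess exists exactly when $\varphi$ is unsatisfiable. With padding, this gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to the conclusion. ∎

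### 6.3. The optimal exponent

**Theorem 3.** *Let $\sigma\in\{co,pr\}$, let $q\in(0,1)$ be rational, and let $\gamma=\gamma(\sigma,q)$ be as in Table 1.*

1. *For every constant $\rho>1$, there is a $\rho$-approximate compression for $(\sigma,q)$ of size $O(k^\gamma\log^3k)$.*
2. *For every $\delta>0$ there is $\eta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no $2^{k^\eta}$-approximate compression for $(\sigma,q)$ of size $O(k^{\gamma-\delta})$.*

*Proof.* (1) For $\gamma=2$, use Proposition 1. Otherwise apply Theorem 1 with $\varepsilon=1-1/\rho$. Output $\xi=P_E$ and the adjacency lists of the remaining arguments, which take $O(k\Delta\log k)$ bits. Let $f$ return $P_{co}$ of the encoded graph.

(2) We may assume $\delta<1$. Choose an even $d\ge14$ with $(d+10)(\gamma-\delta)<\gamma d$, and put $\eta=1/(2d+20)$. Suppose that such a compression exists.

Given $\varphi_1,\dots,\varphi_\ell$ and a table $T$, run the compression on $n$ disjoint copies of $H_T$. This instance has $k\le n^{d+10}$ and probability $P_\sigma(H_T)^n>0$. The error factor is at most $2^{\sqrt n}$. If the output is $(\xi,z)$, then $\xi>0$, and we call $(\lfloor\log_2\xi\rfloor,z)$ the *signature* of $T$.

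Declare $b$ excluded if there are tables $T$ and $T'$ with the same signature and with $T(b)\ne T'(b)$. Tables have $n^{\gamma d}$ bits and signatures are computable in polynomial time, so this is an NP predicate.

*Some vector is excluded.* The number $\xi$ has polynomially many bits, so $\lfloor\log_2\xi\rfloor$ takes polynomially many values. Also $|z|=o(n^{\gamma d})$. For large $n$, there are fewer signatures than the $2^{n^{\gamma d}}$ tables. Two distinct tables therefore share a signature, and any position where they differ is excluded.

*The vector $\chi$ is not excluded.* If two tables share a signature, the probabilities of their instances differ by a factor of at most $2\cdot2^{2\sqrt n}$. If they differed at $\chi$, then by Proposition 6 this factor would be at least $4^n$. For large $n$ this is impossible.

Proposition 7 now gives $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

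## 7. Related work

**Computation in probabilistic argumentation.** The closest work is that of Liao, Xu and Huang [5], from which we take the remaining arguments, Proposition 1 and the view of this reduction as a kernel. Popescu and Wallner [6] later gave preprocessing rules that propagate forced labels, and an algorithm for complete semantics parameterized by tree-width. Bistarelli et al. [7] compute acceptance probabilities on acyclic graphs. We know of no earlier subquadratic bound on the number of attacks needed among the remaining arguments, nor of a lower bound on their compression.

**Kernelization of counting problems.** Definition 2 is an approximate version of the compactors of Kim, Serna and Thilikos [8], with a free scaling factor and an unrestricted decoder. Jansen and van der Steenhoven [9] study kernels that preserve an exact count. Lokshtanov, Misra, Saurabh and Zehavi [10] allow a polynomial-time lifting step that may read the original input after the small instance has been solved. Theorem 3(2) makes no claim about that model or about adaptive queries, because its proof requires the table to be unavailable after compression.

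**Sparsification and lower bound techniques.** Reducing the number of edges at the price of a relative error goes back to the cut sparsifiers of Benczúr and Karger [11]. Their method samples and reweights edges, whereas Alg. 1 is deterministic and only deletes. Dell and van Melkebeek [12] proved tight polynomial lower bounds for kernels under the complexity assumption used here, by packing many hard instances into one. Our construction contains only logarithmically many hard instances. It combines the counting argument for the indexing problem of one-way communication with membership comparability [13, 14]. Replicating variables so that optimal solutions dominate a sum is a standard device in the hardness of approximate counting.

## 8. Conclusions and future work

On the algorithmic side, under complete and grounded semantics and for a fixed relative error, each remaining argument needs only $O(\sqrt k\log^{3/2}k)$ attackers in $I$ when the probabilities on $I$ are at least one half. It needs only $O(\log k)$ when they are at least a constant above one half.

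On the side of lower bounds, the exponents $2$, $3/2$ and $1$ for complete semantics are optimal for deletion of attacks with a small fixed error. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, they are also optimal for all compressions in the sense of Definition 2, and so is the exponent $2$ for preferred semantics.

Four questions are left open. First, for complete semantics and $q\ge1/2$, Theorem 2 shows that exact deletion may have to leave $\Omega(k^2)$ attacks, but we have no quadratic lower bound for arbitrary exact compressions. Second, we do not know whether lifting or adaptive queries can lower the exponent $3/2$. Third, the transition between the three regimes when $q$ tends to $1/2$ with $k$ remains to be described. Fourth, under grounded semantics we have reduced only the graph on the remaining arguments, and not the part that determines $P_{GR}$.
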